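\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assm}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capa}{cap}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{The Sharp Order of the Eradication Threshold for Time-Varying SIWS Networks with Symmetric Contacts and a Directed Infrastructure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider competing viruses in the discrete-time layered SIWS model with $n$ individuals and a fixed infrastructure of $q$ resource nodes. Contacts are symmetric, exposure rates equal shedding rates, and all of these may change at any speed. We assume that the state space of the model is invariant and that healing rates are bounded away from zero. If the infrastructure is symmetric, a virus is known to be eradicated when its instantaneous reproduction number stays uniformly below one. We determine, up to universal constants, the number that replaces one when the infrastructure is directed. It has order $1/\min\{q,\,np,\,n\sqrt{q/\lambda}\}$, where $p\ge2$ bounds the number of patterns in which the population uses the resources, and every resource retains at least a fraction $\lambda$ of its load per step. For $n\ge q$ it lies between $1/q$ and $2/(q+1)$. The eradication condition comes from capacity inequalities for nonreversible Markov chains. The matching examples are periodic, and in them all individuals have the same healing rate.
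\end{abstract}

\section{Introduction}

Many pathogens travel through shared infrastructure as well as from person to person. Water mains, sewers and ventilation ducts carry them in one direction, while the people who use these facilities move about. Networked susceptible-infected-water-susceptible (SIWS) models describe the two routes together \citep{pare2021,cui2022}. A basic question for such models is whether a small reproduction number at every instant guarantees that a virus dies out.

For SIS networks with symmetric contacts and homogeneous rates, it does \citep{pare2018}. \citet{gracy2023} obtained the corresponding result for competing viruses with an infrastructure network. Their Theorem~2 requires symmetric contacts and equal exposure and shedding rates, and places no limit on the speed of variation. Its proof also uses symmetry of the flows between resources. Their Theorem~3 allows directed graphs, but only under slow variation. \citet[Theorem~8]{cui2022} test an entrywise upper envelope of the time-varying system, in a model without flows between resources. In the other direction, switching among subcritical directed networks can sustain an epidemic \citep{rami2014}. Related instabilities are well known for cooperative systems \citep{mier2017,katriel2022}.

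These results leave open what happens under fast variation when the fixed infrastructure is the only directed part of the model. To our knowledge, no positive threshold for the instantaneous reproduction number was known to suffice in this case, and no limit on such a threshold was known. We find its order. Suppose that there are $n$ individuals and $q$ resources, that the matrix of shedding rates takes at most $p$ values, and that each resource retains at least a fraction $\lambda$ of its load per step. Under Assumptions~\ref{a:rates}--\ref{a:sym} below (well-posedness, the two symmetries, and healing rates bounded away from zero), we prove the following.
\begin{itemize}[leftmargin=*]
\item A virus is eradicated exponentially fast if its reproduction number stays uniformly below $1/\min\{q,5np,13n\sqrt{q/\lambda}\}$ (Theorem~\ref{t:erad}).
\item Two alternating patterns can sustain a virus with reproduction number below any given number greater than $2/(\min\{n,q\}+1)$. The order $1/\min\{n,q\}$ is also reached when backward flows are any fixed fraction $\omega<1$ of forward flows (Theorem~\ref{t:two}).
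\item For all $n$, $q$, $p\ge2$ and $\lambda\in[0,1)$, a virus can persist with reproduction number below $500/\min\{q,np,n\sqrt{q/\lambda}\}$ (Theorem~\ref{t:convoy}). Hence Theorem~\ref{t:erad} is optimal up to a universal factor in all four parameters.
\end{itemize}
Thus \citet[Theorem~2]{gracy2023} extends to directed infrastructure only with a smaller threshold, and we identify the order of the loss.

The mechanism behind Theorem~\ref{t:convoy} is familiar in ecology. A current washes out a stationary population \citep{speirs2001}, and motion of the habitat acts as a current \citep{beres2009}, so the two can cancel. The proof of Theorem~\ref{t:erad} uses the level-set method for capacitary inequalities \citep{hansson1979,mazya2011}.

\textbf{Notations:} We write $[n]=\{1,\dots,n\}$, $\one$ for the all-ones vector, $\one_A$ for the indicator vector of a set $A$, and $e_j$ for the $j$th unit vector. Inequalities between vectors or matrices are entrywise. The spectral radius is $\rho(\cdot)$, and $\|\cdot\|$ is the Euclidean norm or the norm it induces. For a vector $u$ we put $u(A)=\sum_{j\in A}u_j$ and $\{u>t\}=\{j:u_j>t\}$. For square-summable sequences indexed by $\mathbb Z$, we put $\langle f,g\rangle=\sum_kf(k)^\top g(k)$ and $\|f\|_2^2=\langle f,f\rangle$.

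\section{Problem Formulation}

We use the model of \citet{gracy2023}. Virus $r\in[m]$ has infection levels $x^r(k)\in\mathbb R^n$ and concentrations $w^r(k)\in\mathbb R^q$. With sampling parameter $h>0$, they evolve by
\begin{align}
x^r(k+1)&=(I-hD^r(k))x^r(k)+hS(k)\big(B^r(k)x^r(k)+B^r_w(k)w^r(k)\big),\label{e:x}\\
w^r(k+1)&=P^rw^r(k)+hC_w^r(k)x^r(k),\label{e:w}
\end{align}
where $S(k)=I-\sum_{r}\diag(x^r(k))$ and $P^r=I-hD_w^r+hA_w^r$. The diagonal matrices $D^r(k)$ and $D_w^r$ hold the healing rates $\delta_i^r(k)$ and the removal rates $\delta_j^{wr}$. The matrices $B^r(k)$, $B_w^r(k)$ and $C_w^r(k)$ hold the contact, exposure and shedding rates. For $i\ne j$, entry $(i,j)$ of $A_w^r$ is the rate of flow from resource $j$ to resource $i$, and the columns of $A_w^r$ sum to zero. The state space is
\[
\mathcal D=\Big\{(x^r,w^r)_{r\in[m]}:\ x^r\ge0,\ \textstyle\sum_rx^r\le\one,\ 0\le w^r\le w^r_{\max}\one\Big\}.
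\]
Our first assumption collects the conditions on the rates in \citet[Assumptions~6--8]{gracy2023}.

\begin{assm}\label{a:rates}
All rates are nonnegative. For all $r,k,i,j$, the numbers $h\delta_i^r(k)$ and $h\delta_j^{wr}$ lie in $(0,1]$, and $0<(C_w^r(k)\one)_j\le\delta_j^{wr}w^r_{\max}$. Moreover, $h\sum_r\big(B^r(k)\one+w^r_{\max}B_w^r(k)\one\big)\le\one$.
\end{assm}

\begin{assm}\label{a:inv}
For all $r$ and $k$, $P^r\ge0$ and $w^r_{\max}P^r\one+hC_w^r(k)\one\le w^r_{\max}\one$.
\end{assm}

\begin{remark}
Given Assumption~\ref{a:rates}, Assumption~\ref{a:inv} holds if and only if every step of \eqref{e:x}--\eqref{e:w} maps $\mathcal D$ into itself. Sufficiency is immediate. For necessity, apply \eqref{e:w} to $(x^r,w^r)=(0,w^r_{\max}e_j)$ and to $(\one,w^r_{\max}\one)$. Thus Assumption~\ref{a:inv} is the invariance property on which the analysis in \citet{gracy2023} rests. It follows from Assumption~\ref{a:rates} when $P^r\ge0$ and inflow equals outflow at every resource.
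\end{remark}

From now on we fix one virus and omit its superscript.

\begin{assm}\label{a:sym}
For all $k$, $B(k)=B(k)^\top$ and $B_w(k)=C_w(k)^\top$. Moreover, $\inf_{i,k}\delta_i(k)>0$.
\end{assm}

The matrix $P$ is nonnegative, its row sums are at most one, and its column sums are less than one. Hence $\rho(P)<1$, and we can define
\[
L=I-P,\qquad G=L^{-1}=\textstyle\sum_{t\ge0}P^t,\qquad \Delta=\diag(G_{11},\dots,G_{qq}).
\]
Note that $G\ge\Delta\ge I$. With $z=(x,w)$, the linearization at the healthy state and the instantaneous reproduction number are
\begin{gather*}
M(k)=\begin{bmatrix}I-hD(k)+hB(k)&hB_w(k)\\hC_w(k)&P\end{bmatrix},\\
R(k)=\rho\Big(D(k)^{-1}\big(B(k)+B_w(k)(D_w-A_w)^{-1}C_w(k)\big)\Big).
\end{gather*}
We put $\bar R=\sup_kR(k)$.

\begin{remark}\label{r:equiv}
As usual, $R(k)<1$ if and only if $\rho(M(k))<1$. To see this, recall that a nonnegative matrix $H$ has $\rho(H)<1$ exactly when $Hy<y$ for some $y>0$. If $(x,w)$ is such a vector for $M(k)$, then $w\ge(D_w-A_w)^{-1}C_w(k)x$, so $x$ is such a vector for the matrix defining $R(k)$. Conversely, given $x$, take $w=(D_w-A_w)^{-1}(C_w(k)x+\epsilon\one)$ with $\epsilon>0$ small.
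\end{remark}

The virus is \emph{exponentially eradicated} if there are $C$ and $\theta\in(0,1)$ such that $\|z(k)\|\le C\theta^{k-k_0}\|z(k_0)\|$ for all $k\ge k_0$ and all solutions in $\mathcal D$. It is \emph{persistent} if there is $\eta_0>0$ such that $\liminf_k\|x(k)\|\ge\eta_0$ for every initial state in $\mathcal D$ with $x(0)\ne0$.

Let $p\in\{1,2,\dots,\infty\}$ and $\lambda\in[0,1)$. We denote by $\Sigma(n,q,p,\lambda)$ the class of systems satisfying Assumptions~\ref{a:rates}--\ref{a:sym} in which $C_w(k)$ takes at most $p$ values and $P_{jj}\ge\lambda$ for all $j$. The choice $p=\infty$, $\lambda=0$ imposes no restriction. For fixed rates, $\min_jP_{jj}\to1$ as $h\to0$, so $\lambda$ near one corresponds to fine sampling. We seek
\[
R^*(n,q,p,\lambda)=\inf\big\{\bar R:\text{ the system is in }\Sigma(n,q,p,\lambda)\text{ and the virus is not exponentially eradicated}\big\}.
\]
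This is the largest number for which $\bar R<R^*$ guarantees exponential eradication throughout the class. We read $\sqrt{q/\lambda}$ as $\infty$ when $\lambda=0$.

\section{Exponential eradication of a virus: Directed Infrastructure}

\begin{theorem}\label{t:erad}
Consider a system in $\Sigma(n,q,p,\lambda)$. If
\[
\bar R\,\min\big\{q,\ 5np,\ 13n\sqrt{q/\lambda}\big\}<1,
\]
then the virus is exponentially eradicated.
\end{theorem}

The number $R(k)$ controls what the population receives from the infrastructure when the pattern of use is held fixed. We must bound what it receives under one pattern after shedding under others. We first prove two inequalities for $G$, and then use them in a small-gain argument.

\subsection{Capacity inequalities}

For $A\subseteq[q]$, let $\psi_A$ be the vector that equals one on $A$ and satisfies $(L\psi_A)_j=0$ for $j\notin A$. Put $\mu_A=L\psi_A$ and $\capa(A)=\one^\top\mu_A$. Define $\hat\psi_A$ and $\hat\mu_A$ in the same way from $P^\top$. The next lemma is standard potential theory \citep{kemeny1976}. We include its proof because $P$ need not be reversible.

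\begin{lem}\label{l:pot}
The following statements, and their analogues for $P^\top$, hold.
\begin{enumerate}[label=\roman*)]
\item $0\le\psi_A\le\one$, $\mu_A\ge0$, and $\capa(A)=\one^\top\hat\mu_A$.
\item If $u\ge0$, $t\ge0$ and $Gu\le t$ on the support of $u$, then $Gu\le t\one$. Also, $G_{ij}\le\min\{G_{ii},G_{jj}\}$.
\item For $i\in A$, $(\mu_A)_i\le\min\{1/G_{ii},\ 1-\sum_{j\in A}P_{ij}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
The vector $Ly$ vanishes off $A$ if and only if $y_{A^c}=Hy_A$, where $H=(I-P_{A^cA^c})^{-1}P_{A^cA}\ge0$. Since $P\one\le\one$, we have $H\one\le\one$. Thus $\psi_A$ is well defined and $0\le\psi_A\le\one$. Taking $y=Gu$, with $A$ the support of $u$, gives the first part of ii). The second part follows by applying the first to unit vectors, for both $P$ and $P^\top$.

For $i\in A$, the number $(\mu_A)_i=1-(P\psi_A)_i$ lies between $0$ and $1-\sum_{j\in A}P_{ij}$. Hence $\mu_A\ge0$ and $G_{ii}(\mu_A)_i\le(G\mu_A)_i=1$. Finally, $\mu_A$ and $\hat\mu_A$ vanish off $A$, so $\one^\top\mu_A=\hat\psi_A^\top L\psi_A=\hat\mu_A^\top\one$.
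\end{proof}

\begin{lem}\label{l:ineq}
For all nonnegative $u,u',y\in\mathbb R^q$,
\begin{align}
(u^\top Gu')^2&\le16\,(u^\top Gu)\,(u'^\top Gu'),\label{e:cs}\\
(u^\top y)^2&\le8\sqrt2\,(u^\top Gu)\,\|\Delta^{-1/2}y\|\,(y^\top Ly)^{1/2}.\label{e:agmon}
\end{align}
\end{lem}

We claim no priority for \eqref{e:cs}, whose proof is the classical level-set argument. Inequality \eqref{e:agmon} is a network analogue of the one-dimensional Agmon inequality $\|y\|_\infty^2\le\|y\|_{L^2}\|y'\|_{L^2}$.

\begin{proof}
Define $\mathcal C(y)=\int_0^\infty t\capa(\{y>t\})\,dt$.

\textit{Step 1:} Fix $s>0$ and $A\subseteq[q]$, and let $u_1$ be the restriction of $u$ to $\{Gu\le s\}$. Lemma~\ref{l:pot} ii) gives $Gu_1\le s\one$. Therefore
\[
u_1(A)\le\hat\psi_A^\top u_1=\hat\mu_A^\top Gu_1\le s\capa(A),
\]
and so $u(A)\le u(\{Gu>s\})+s\capa(A)$. Take $A=\{y>t\}$ and $s=\theta t$, and integrate over $t>0$. This gives $u^\top y\le\theta^{-1}u^\top Gu+\theta\,\mathcal C(y)$. Optimizing over $\theta>0$ yields
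\begin{equation}\label{e:trace}
(u^\top y)^2\le4\,(u^\top Gu)\,\mathcal C(y).
\end{equation}

\textit{Step 2:} Let $y=Gu'$ and $A=\{y>t\}$, and let $u_2$ be the restriction of $u'$ to $\{y>t/2\}$. Lemma~\ref{l:pot} ii) gives $G(u'-u_2)\le(t/2)\one$, so $Gu_2\ge t/2$ on $A$. Hence
\[
(t/2)\capa(A)\le\hat\mu_A^\top Gu_2=\hat\psi_A^\top u_2\le u'(\{y>t/2\}).
\]
Integration gives $\mathcal C(Gu')\le4u'^\top Gu'$. With \eqref{e:trace}, this proves \eqref{e:cs}.

\textit{Step 3:} Let $y\ge0$ be arbitrary. Add an index $0$ with $y_0=0$ and $P_{i0}=1-(P\one)_i$, and put $E_i=\sum_{j=0}^qP_{ij}(y_i-y_j)^2$. The column sums of $P$ are at most one, so
\[
\sum_iE_i=\|y\|^2-2y^\top Py+\sum_{j\in[q]}(P^\top\one)_jy_j^2\le2y^\top Ly.
\]
If $t>0$ and $i\in A=\{y>t\}$, then
\[
1-\sum_{j\in A}P_{ij}=\sum_{0\le j\le q,\ y_j\le t}P_{ij}\le\frac{E_i}{(y_i-t)^2}.
\]
By Lemma~\ref{l:pot} iii) and the identity $\int_0^\infty\min\{a,E/s^2\}\,ds=2\sqrt{aE}$,
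\[
\mathcal C(y)\le\sum_iy_i\int_0^{y_i}\min\Big\{\frac1{G_{ii}},\frac{E_i}{(y_i-t)^2}\Big\}dt
\le2\sum_iy_i\sqrt{\frac{E_i}{G_{ii}}}
\le2\sqrt2\,\|\Delta^{-1/2}y\|\,(y^\top Ly)^{1/2}.
\]
With \eqref{e:trace}, this proves \eqref{e:agmon}.
\end{proof}

\subsection{The gain of the infrastructure}

For $k\ge0$ define
\[
F(k)=D(k)^{-1/2}B(k)D(k)^{-1/2},\qquad V(k)=h^{1/2}C_w(k)D(k)^{-1/2},
\]
and let both be zero for $k<0$. Then $R(k)=\rho(F(k)+V(k)^\top GV(k))$. The spectral radius of a nonnegative matrix is monotone in its entries, so
\begin{equation}\label{e:basic}
\|F(k)\|\le\bar R,\qquad\|V(k)\|^2\le\bar R,\qquad u^\top Gu\le\bar R\ \text{ for every column $u$ of }V(k).
\end{equation}
Let $(\mathcal Kf)(k)=\sum_{s<k}P^{k-1-s}f(s)$. This is a bounded operator on square-summable sequences. We write $V\xi$ for the sequence $V(k)\xi(k)$, and similarly for other matrices.

\begin{lem}\label{l:gain}
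For square-summable $f$ and $g$,
\begin{equation}\label{e:g1}
\langle g,\mathcal Kf\rangle\le q\,\|\Delta^{1/2}g\|_2\,\|\Delta^{1/2}f\|_2.
\end{equation}
If $\bar R<\infty$, and $\xi$ and $\zeta$ are nonnegative and square-summable, then
\begin{align}
\langle V\zeta,\mathcal KV\xi\rangle&\le4np\,\bar R\,\|\zeta\|_2\|\xi\|_2&&\text{if }p<\infty,\label{e:g2}\\
\langle V\zeta,\mathcal KV\xi\rangle&\le8\sqrt2\,n\sqrt{q/\lambda}\;\bar R\,\|\zeta\|_2\|\xi\|_2&&\text{if }\lambda>0.\label{e:g3}
\end{align}
\end{lem}

\begin{proof}
For vectors $u,u'\ge0$ and scalar sequences $\phi,\phi'$, Young's convolution inequality gives
\begin{equation}\label{e:young}
\langle u\phi,\mathcal K(u'\phi')\rangle\le(u^\top Gu')\,\|\phi\|_2\|\phi'\|_2.
\end{equation}
Apply this to unit vectors. Since $G_{ij}\le\sqrt{G_{ii}G_{jj}}$, the Cauchy--Schwarz inequality gives \eqref{e:g1}.

For \eqref{e:g2}, let $\pi(k)\in[p]$ label the value of $C_w(k)$. Let $u_{ia}$ be column $i$ of the $a$th value, rescaled so that $u_{ia}^\top Gu_{ia}=1$ unless it is zero. By \eqref{e:basic}, column $i$ of $V(k)$ equals $\sigma_i(k)u_{i\pi(k)}$ with $0\le\sigma_i(k)\le\sqrt{\bar R}$. Put $\xi_{ia}(k)=\sigma_i(k)\xi_i(k)$ if $\pi(k)=a$, and $\xi_{ia}(k)=0$ otherwise. Then
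\[
V\xi=\sum_{i,a}u_{ia}\xi_{ia},\qquad\sum_{i,a}\|\xi_{ia}\|_2\le\sqrt{np\bar R}\,\|\xi\|_2.
\]
Decompose $V\zeta$ in the same way, and apply \eqref{e:young} and \eqref{e:cs} to each pair of terms. This gives \eqref{e:g2}.

We prove \eqref{e:g3} in three steps. For a nonnegative square-summable sequence $y$, put
\[
\|y\|_*^2=\sum_k\max\big\{(u^\top y(k))^2:\ u\ge0,\ u^\top Gu\le1\big\},\qquad\mathcal E(y)=\sum_ky(k)^\top Ly(k).
\]
Both quantities are finite and invariant under time shifts. Let $c_0=8\sqrt2$ and $a=\sqrt{n\bar R}\,\|\xi\|_2$. By \eqref{e:agmon}, \eqref{e:basic} and the Cauchy--Schwarz inequality,
\begin{align}
\|y\|_*^2&\le c_0\,\|\Delta^{-1/2}y\|_2\,\mathcal E(y)^{1/2},\label{e:s1}\\
\langle V\xi,y\rangle&\le a\,\|y\|_*.\label{e:s2}
\end{align}

\textit{Step 1:} The matrix $P-\lambda I$ is nonnegative, with row and column sums at most $1-\lambda$. Hence $\|(P-\lambda I)u\|^2\le(1-\lambda)^2\|u\|^2$ for all $u$. This rearranges to $\|Pu\|^2\le\|u\|^2-2\lambda u^\top Lu$. If $y=\mathcal Kg$, then $Py(k)=y(k+1)-g(k)$, and therefore
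\[
\|y(k+1)\|^2-2g(k)^\top y(k+1)\le\|y(k)\|^2-2\lambda\,y(k)^\top Ly(k).
\]
Summing over $k$ gives
\begin{equation}\label{e:energy}
\lambda\,\mathcal E(y)\le\textstyle\sum_kg(k)^\top y(k+1).
\end{equation}

\textit{Step 2:} Let $g\ge0$, and let $y'=\mathcal K^*g$, where $\mathcal K^*$ is the adjoint. Then $y'(k-1)=P^\top y'(k)+g(k)$. Step~1, for $P^\top$ and in reversed time, gives $\lambda\mathcal E(y')\le\sum_kg(k)^\top y'(k-1)$. By \eqref{e:g1}, $\|\Delta^{-1/2}y'\|_2\le q\|\Delta^{1/2}g\|_2$, so $\lambda\mathcal E(y')\le q\|\Delta^{1/2}g\|_2^2$. Now \eqref{e:s1} gives
\begin{equation}\label{e:adj}
\|\mathcal K^*g\|_*^2\le c_0\,q^{3/2}\lambda^{-1/2}\,\|\Delta^{1/2}g\|_2^2.
\end{equation}

\textit{Step 3:} Let $y=\mathcal KV\xi$ and $g=\Delta^{-1}y$. By \eqref{e:s2},
\[
\|\Delta^{-1/2}y\|_2^2=\langle V\xi,\mathcal K^*g\rangle\le a\,\|\mathcal K^*g\|_*.
\]
Since $\Delta^{1/2}g=\Delta^{-1/2}y$, inequality \eqref{e:adj} yields $\|\Delta^{-1/2}y\|_2^2\le c_0q^{3/2}\lambda^{-1/2}a^2$. Moreover, \eqref{e:energy} with input $V\xi$, together with \eqref{e:s2}, gives $\lambda\mathcal E(y)\le a\|y\|_*$. Inserting both bounds in the square of \eqref{e:s1}, we obtain
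\[
\|y\|_*^4\le c_0^3\,(q/\lambda)^{3/2}a^3\,\|y\|_*.
\]
Thus $\|y\|_*\le c_0\sqrt{q/\lambda}\,a$. Applying \eqref{e:s2} with $\zeta$ in place of $\xi$ gives \eqref{e:g3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:erad}]
Let $K=\min\{q,5np,13n\sqrt{q/\lambda}\}$.

\textit{Step 1:} We show that, for nonnegative square-summable $\xi$,
\begin{equation}\label{e:loop}
\|F\xi+V^\top\mathcal KV\xi\|_2\le K\bar R\,\|\xi\|_2.
\end{equation}
It suffices to bound $\langle\zeta,F\xi\rangle+\langle V\zeta,\mathcal KV\xi\rangle$ by $K\bar R$ for nonnegative $\xi$ and $\zeta$ of norm one. The bounds $5np\bar R$ and $13n\sqrt{q/\lambda}\,\bar R$ follow from \eqref{e:basic}, \eqref{e:g2} and \eqref{e:g3}. For the remaining bound, let $H(k)=V(k)^\top\Delta V(k)$. By \eqref{e:g1}, the expression is at most
\[
\frac q2\sum_k\begin{bmatrix}\zeta(k)\\\xi(k)\end{bmatrix}^\top\begin{bmatrix}H(k)&F(k)\\F(k)&H(k)\end{bmatrix}\begin{bmatrix}\zeta(k)\\\xi(k)\end{bmatrix}.
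\]
The block matrix is symmetric, and its eigenvalues are those of $H(k)\pm F(k)$. Their moduli are at most $\rho(H(k)+F(k))\le\bar R$. Hence the expression is at most $q\bar R$.

\textit{Step 2:} Solutions in $\mathcal D$ satisfy $0\le z(k+1)\le M(k)z(k)$, and $M(k)\ge0$. It is therefore enough to treat nonnegative solutions of $z(k+1)=M(k)z(k)$. Fix $k_1>k_0\ge0$. For $k_0\le k<k_1$ put
\[
\xi(k)=(hD(k))^{1/2}x(k),\qquad g(k)=F(k)\xi(k)+V(k)^\top w(k),
\]
and let both vanish for other $k$. On this interval,
\begin{align}
x(k+1)&=(I-hD(k))x(k)+(hD(k))^{1/2}g(k),\label{e:lx}\\
w(k)&=P^{k-k_0}w(k_0)+(\mathcal KV\xi)(k).\label{e:lw}
\end{align}
Since $h\delta_i(k)\in(0,1]$, convexity of the square in each coordinate of \eqref{e:lx} gives
\[
\|x(k+1)\|^2\le\|x(k)\|^2-\|\xi(k)\|^2+\|g(k)\|^2.
\]
Sum over $k$, and then use \eqref{e:basic}, \eqref{e:loop} and \eqref{e:lw}. This gives
\[
\|\xi\|_2\le\|x(k_0)\|+\|g\|_2\le\|x(k_0)\|+K\bar R\,\|\xi\|_2+\sqrt{\bar R}\,\Big(\sum_{t\ge0}\|P^t\|^2\Big)^{1/2}\|w(k_0)\|.
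\]
As $K\bar R<1$, the norm $\|\xi\|_2$ is at most a constant times $\|z(k_0)\|$, uniformly in $k_0$ and $k_1$. By \eqref{e:lw} and $\inf_{i,k}\delta_i(k)>0$, there is $C>1$ such that
\[
s(k_0):=\textstyle\sum_{k\ge k_0}\|z(k)\|^2\le C\|z(k_0)\|^2
\]
for all $k_0$ and all nonnegative solutions.

\textit{Step 3:} We conclude in the manner of \citet{datko1972}. From $s(k)\le C(s(k)-s(k+1))$ we get $s(k+1)\le(1-1/C)s(k)$. Hence $\|z(k)\|^2\le C(1-1/C)^{k-k_0}\|z(k_0)\|^2$.
\end{proof}

\section{Persistence of a virus: Matching Examples}

Call a system \emph{homogeneous} if, for the virus under study, all individuals have the same constant healing rate and $B(k)=0$. A homogeneous system in $\Sigma(n,q,p,\lambda)$ satisfies conditions i)--iv) of \citet[Theorem~2]{gracy2023}. Throughout this section $v=1-\lambda$, while $h>0$ and the number of viruses are arbitrary.

The following lemma reduces the construction of examples to two estimates. The number $a$ bounds transmission under a fixed pattern. The number $b$ is a lower bound on the average exposure along the actual sequence of patterns.

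\begin{lem}\label{l:real}
Let $P_0\ge0$ be a $q\times q$ matrix with diagonal entries $\lambda$, row and column sums at most one, and $\rho(P_0)<1$. Let $U(0),\dots,U(T-1)$ be nonnegative $q\times n$ matrices taking at most $p$ values, extended $T$-periodically. Suppose that, for some $a,b>0$ and some nonempty $\mathcal I\subseteq[n]$,
\begin{align}
\rho\big(U(k)^\top(I-P_0)^{-1}U(k)\big)&\le a\quad\text{for all }k,\label{e:a}\\
\frac1T\sum_{0\le s<k<T}\big(U(k)^\top P_0^{k-1-s}U(s)\one_{\mathcal I}\big)_i&\ge b\quad\text{for all }i\in\mathcal I.\label{e:b}
\end{align}
Then, for every $\varrho>a/b$, there is a homogeneous system in $\Sigma(n,q,p,\lambda)$ with $\bar R<\varrho$ in which the virus is persistent. It has the same period as $U$, and its flow rates are proportional to the off-diagonal entries of $P_0$.
\end{lem}

\begin{proof}
Choose $a'>a$ and $0<b'<b''<b$ with $a'/b'<\varrho$. Put
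\[
P=\lambda I+(1-\epsilon)(P_0-\lambda I),\qquad U_\epsilon(k)=U(k)+\epsilon\one\one^\top.
\]
By continuity, we can fix $\epsilon\in(0,1)$ so that \eqref{e:a} and \eqref{e:b} hold for $P$ and $U_\epsilon$, with $a'$ and $b''$. The row and column sums of $P$ are at most $1-\epsilon v$. We realize $P$ by the flow rates $P_{ij}/h$ and the removal rates $\delta^w_j=(1-(P^\top\one)_j)/h$. For $c>0$, set
\[
hC_w(k)=hB_w(k)^\top=c\,U_\epsilon(k),\qquad h\delta_i=c^2b',\qquad B(k)=0,\qquad w_{\max}=1.
\]
Give the other viruses the same rates, except that their exposure rates are zero. For all small $c$, Assumptions~\ref{a:rates}--\ref{a:sym} hold and $\bar R\le a'/b'<\varrho$.

Fix $\eta>0$ with $(1-2\eta)b''>b'$, and put $\theta=(1-c^2b')^T$. As $c\to0$,
\[
\sigma:=\theta+\theta^2(1-2\eta)c^2Tb''=1+c^2T\big((1-2\eta)b''-b'\big)+O(c^4).
\]
Fix $c$ so small that, in addition, $\sigma>1$ and $c^2b'<1$.

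Consider a solution with $x(0)\ne0$. The infection levels of the other viruses tend to zero, so eventually their sum is at most $\eta$ for each individual. We have $x(k)\ne0$ for all $k$, so $w(k)>0$ for $k\ge1$. It follows that $x(k)>0$ for large $k$.

Let $t$ be large, and put $\chi_t=\min_{i\in\mathcal I}x_i(tT)>0$. For $0\le k<T$ we have $x(tT+k)\ge\theta\chi_t\one_{\mathcal I}$, and hence
\[
w(tT+k)\ge c\,\theta\chi_t\sum_{0\le s<k}P^{k-1-s}U_\epsilon(s)\one_{\mathcal I}.
\]
Let $i\in\mathcal I$. If $x_i(tT+k)\ge\eta$ for some $0\le k<T$, then $x_i(tT+T)\ge\theta\eta$. Otherwise $S_{ii}\ge1-2\eta$ throughout the period, and \eqref{e:x} with the perturbed form of \eqref{e:b} gives $x_i(tT+T)\ge\sigma\chi_t$. Thus $\chi_{t+1}\ge\min\{\theta\eta,\sigma\chi_t\}$. Consequently $\chi_t\ge\theta\eta$ for large $t$, and $\liminf_kx_i(k)\ge\theta^2\eta$ for all $i\in\mathcal I$.
\end{proof}

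Below, $J$ denotes a square matrix with ones on the first subdiagonal and zeros elsewhere.

\subsection{Two alternating patterns}

In the first example the infrastructure is a pipe, and the individuals reverse their order along it at every step.

\begin{theorem}\label{t:two}
Let $N=\min\{n,q\}$ and $\lambda,\omega\in[0,1)$, and let
\[
\varrho>\frac{2}{N+1}\cdot\frac{1+\omega}{(1-\sqrt\omega)^2}.
\]
There is a homogeneous $2$-periodic system in $\Sigma(n,q,2,\lambda)$ with $\bar R<\varrho$ in which the virus is persistent. Its flows run along a path, and each backward rate is $\omega$ times the forward rate.
\end{theorem}

\begin{proof}
On the first $N$ resources let $P_0=\lambda I+\frac v{1+\omega}(J+\omega J^\top)$. Let the other resources be isolated, with diagonal entries $\lambda$. For $i\in\mathcal I=[N]$, let column $i$ of $U(k)$ be $e_i$ for even $k$ and $e_{N+1-i}$ for odd $k$. The other columns are zero.

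The eigenvalues of $J+\omega J^\top$ are $2\sqrt\omega\cos(j\pi/(N+1))$, $j\in[N]$. Hence $\rho(P_0)<1$, and \eqref{e:a} holds with $a=(1+\omega)/(v(1-\sqrt\omega)^2)$.

Let $g=(I-P_0)^{-1}\one_{[N]}$. Its first $N$ entries solve
\[
(1+\omega)g_j-g_{j-1}-\omega g_{j+1}=(1+\omega)/v,\qquad g_0=g_{N+1}=0.
\]
Substitution shows that
\[
g_j=\frac{1+\omega}{v(1-\omega)}\Big(j-(N+1)\frac{\omega^{N+1-j}-\omega^{N+1}}{1-\omega^{N+1}}\Big),\qquad j\in[N].
\]
Put $s=\omega^j$ and $t=\omega^{N+1-j}$, both at most $\omega$. Then
\[
g_j+g_{N+1-j}=\frac{(1+\omega)(N+1)}{v(1-\omega)}\Big(\frac1{1-s}+\frac1{1-t}-1\Big)^{-1}\ge\frac{N+1}v.
\]
We have $U(k)\one_{\mathcal I}=\one_{[N]}$ for every $k$. Hence, as $T\to\infty$ through even values, the left side of \eqref{e:b} tends to $(g_i+g_{N+1-i})/2$. So \eqref{e:b} holds for any $b<(N+1)/(2v)$ once $T$ is large and even, and Lemma~\ref{l:real} applies.
\end{proof}

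\begin{remark}
By Remark~\ref{r:equiv}, a periodic system with $\bar R<1$ has $\sup_k\rho(M(k))<1$. Theorem~\ref{t:two} therefore shows that \citet[Theorem~2]{gracy2023} needs a hypothesis on $A_w$. Symmetry of $A_w$ is not among the conditions listed there. It is presumably intended, since that theorem appears under a heading about undirected graphs. It cannot be relaxed to symmetry within a fixed factor, however close to one that factor is.
\end{remark}

\subsection{A population that follows the current}

When $n$ is much smaller than $q$, a larger effect is possible. We let the population move down the pipe at the mean speed of the flow, so that it repeatedly meets what it has shed.

\begin{theorem}\label{t:convoy}
Let $p\ge2$, $\lambda\in[0,1)$ and $\Gamma=\min\{q,np,n\sqrt{q/\lambda}\}$. There is a homogeneous periodic system in $\Sigma(n,q,p,\lambda)$ with $\bar R<500/\Gamma$ in which the virus is persistent.
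\end{theorem}

\begin{proof}
Put $\gamma=\Gamma/n$. If $\gamma<250$, then $\Gamma\le250\min\{n,q\}$, and Theorem~\ref{t:two} with $\omega=0$ gives the result. Assume that $\gamma\ge250$.

\textit{Step 1:} We define the patterns. Put
\[
\nu=\lfloor\gamma/8\rfloor,\qquad\ell=\lfloor q/(n\nu)\rfloor,\qquad W=n\ell,\qquad T=\lceil\nu W/v\rceil.
\]
The definition of $\gamma$ gives
\begin{equation}\label{e:par}
31\le\nu\le p,\qquad\ell\ge8,\qquad\tfrac89q\le\nu W\le q,\qquad\lambda\nu^2\le\tfrac1{64}q,\qquad T\le\tfrac{65}{64}\,\nu W/v.
\end{equation}
Let $P_0=\lambda I+vJ$ and $\mathcal I=[n]$. For $0\le k<T$, call $\tau=\lfloor vk/W\rfloor\in\{0,\dots,\nu-1\}$ the stage of $k$. Let column $i$ of $U(k)$ be the indicator of the nodes $\tau W+u$ with $(i-1)\ell<u\le i\ell$. There are $\nu$ patterns.

The matrix $(I-P_0)^{-1}$ has entries $1/v$ on and below the diagonal, and zeros above it. Hence the matrix in \eqref{e:a} is triangular, with diagonal entries $\ell(\ell+1)/(2v)$. Since $\ell\ge8$, inequality \eqref{e:a} holds with $a=9\ell^2/(16v)$.

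\textit{Step 2:} We estimate the exposure. Entry $(j,j')$ of $P_0^t$ equals $\Pr(Y_t=j-j')$, where $Y_t$ is binomial with parameters $t$ and $v$. If $k$ and $s$ have stages $\tau>\tau'$, then
\[
\big(U(k)^\top P_0^{k-1-s}U(s)\one\big)_i=\sum_{u=(i-1)\ell+1}^{i\ell}\Pr(1\le Z\le W),\qquad Z=(\tau-\tau')W+u-Y_{k-1-s}.
\]
Fix $u$ and $\tau>\tau'$, and consider only the times with
\[
vk-\tau W\in\Big[\frac u2,\ \frac u2+\frac W4\Big),\qquad vs-\tau'W\in\Big[\frac{W-u}2,\ \frac{W-u}2+\frac W4\Big).
\]
Both intervals lie in $[0,W)$, so these times have stages $\tau$ and $\tau'$. Since $W/(4v)\ge2$, each condition is met by at least $\lfloor W/(4v)\rfloor\ge W/(6v)$ integers. For such $k$ and $s$,
\begin{gather*}
\mathbb EZ=u-(vk-\tau W)+(vs-\tau'W)+v\in\big(W/4,\ 3W/4+1\big),\\
\operatorname{Var}Z=\lambda v(k-1-s)\le\lambda\nu W.
\end{gather*}
As $Z$ is an integer, $|Z-\mathbb EZ|\le W/4$ implies $1\le Z\le W$. By Chebyshev's inequality and \eqref{e:par}, this has probability at least
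\[
1-16\lambda\nu/W\ge1-18\lambda\nu^2/q\ge23/32.
\]

\textit{Step 3:} Sum over the $\ell$ values of $u$, the pairs of stages, and the selected times. This shows that \eqref{e:b} holds with
\[
b=\frac\ell T\binom\nu2\Big(\frac W{6v}\Big)^2\frac{23}{32}.
\]
Using \eqref{e:par} and $\nu-1\ge\gamma/8-2\ge0.117\gamma$, we find
\[
\frac ba\ge n(\nu-1)\cdot\frac1{72}\cdot\frac{23}{32}\cdot\frac{64}{65}\cdot\frac{16}9\ge\frac{n(\nu-1)}{58}>\frac\Gamma{500}.
\]
Lemma~\ref{l:real} completes the proof.
\end{proof}

Theorems~\ref{t:erad}--\ref{t:convoy} together give the order of the threshold.

\begin{cor}\label{c:main}
For all $n,q\ge1$, $2\le p\le\infty$ and $\lambda\in[0,1)$,
\[
\frac1{13}\le R^*(n,q,p,\lambda)\cdot\min\big\{q,\ np,\ n\sqrt{q/\lambda}\big\}\le500.
\]
If $n\ge q$, then $1/q\le R^*(n,q,p,\lambda)\le2/(q+1)$.
\end{cor}

For a finely sampled model ($\lambda\ge1/2$) with unrestricted patterns, the threshold has order $1/\sqrt q$ for a single individual. It reaches its lowest order, $1/q$, with about $\sqrt q$ individuals. If $n$ and $p$ are fixed and finite, it stays bounded away from zero however large the infrastructure is.

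\section{Numerical Analysis}

We give a small instance that can be checked by hand. Let $n=q=2$ and $w_{\max}=1$, and let the other viruses be absent. Let $\Pi$ be the matrix that swaps the two coordinates, and set
\[
P=\begin{bmatrix}0&0\\0.9&0\end{bmatrix},\qquad hC_w(k)=hB_w(k)=0.1\,\Pi^k,\qquad h\delta_i=0.0125,\qquad B(k)=0.
\]
Here $h\delta_1^w=0.1$ and $h\delta_2^w=1$, and Assumptions~\ref{a:rates}--\ref{a:sym} hold. For every $k$ we have $R(k)=0.8$. The number $\rho(M(k))$ is the larger root of $s^2-0.9875s-0.01$, which is approximately $0.9975$.

In the variables $y(k)=\Pi^kx(k)$, the dynamics are time-invariant:
\begin{align*}
y_1^+&=0.9875\,y_2+0.1(1-y_2)w_2,& w_1^+&=0.1\,y_1,\\
y_2^+&=0.9875\,y_1+0.1(1-y_1)w_1,& w_2^+&=0.9\,w_1+0.1\,y_2.
\end{align*}
This map is order-preserving on $[0,1]^4$. It sends $(y_1,y_2,w_1,w_2)=(0.1,\,0.0996,\,0.01,\,0.0189)$ to $(0.100056756,\,0.09965,\,0.01,\,0.01896)$, which is at least as large in every entry. From that initial state, both infection levels therefore stay above $0.099$ forever, although the system is subcritical at every instant. By Theorem~\ref{t:erad}, the virus is eradicated if the healing rate is raised so that $R(k)<1/2$.

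\section{Conclusion}

We determined how much of the eradication guarantee for symmetric time-varying SIWS networks survives when the infrastructure is directed. Under Assumptions~\ref{a:rates}--\ref{a:sym}, and for $p\ge2$, the threshold for the instantaneous reproduction number falls from one to order $1/\min\{q,np,n\sqrt{q/\lambda}\}$. A single pipe is the worst infrastructure up to a constant factor. We have not found the exact constant. For $p=1$, where only the contact and healing rates vary, Theorem~\ref{t:erad} applies, but we have no matching example.

\end{document}
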